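# Minimal Justifications for Disjunctive Programs and Optimisation with Exponentially Many Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the causal semantics of Cabalar and Fandinno, a stable model of a disjunctive program may have several explanations, each assigning to an atom a possibly exponential set of causal graphs. We study, for finite ground programs, how to compute an explanation that is minimal for the atoms of interest. Our main result is a general optimisation theorem. If feasibility is a $\Sigma_2^P$ condition and a Boolean circuit specifies exponentially many criteria, then a lexicographically optimal solution, and hence a Pareto-optimal one, can be computed in deterministic polynomial time with a $\Sigma_2^P$ oracle. No derandomisation assumption is needed. It follows that computing a minimal justification is $\mathrm{FP}^{\Sigma_2^P}$-complete when rules may share labels, and we show that it remains $\Sigma_2^P$-hard under Turing reductions when they may not. It also follows that polynomially many calls to a disjunctive solver yield an optimal stable model under any preorder on sets of atoms that is given by a circuit. If any explanation of a given stable model will do, an NP oracle suffices.

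## 1 Introduction

Answer Set Programming (ASP) represents the solutions of a problem as the stable models of a logic program (Gelfond and Lifschitz 1991). For ground disjunctive programs, the existence of a stable model is $\Sigma_2^P$-complete (Eiter and Gottlob 1995), so a solver can be seen as a $\Sigma_2^P$ oracle. Applications often ask for a best solution. When quality is measured by a number with polynomially many digits, binary search finds one with polynomially many solver calls. Many natural orders, however, come with no such number.

Causal justifications are a case in point. Cabalar, Fandinno and Fink (2014a) associate each true atom with an algebraic value that collects its causes, and Cabalar and Fandinno (2016) extend this semantics to disjunctive and causal-choice rules. With disjunction, the stable model no longer determines its explanation. Take the program $P_1$:

$$
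\begin{array}{ll}
r_1:\ \mathit{cellar}\vee \mathit{garden}\leftarrow \mathit{leak}\qquad & \mathit{leak}\\
r_2:\ \mathit{cellar}\leftarrow \mathit{rain} & \mathit{rain}\\
r_3:\ \mathit{garden}\leftarrow \mathit{rain}
\end{array}
$$

A leak floods the cellar or the garden, and rain floods both. The only stable model makes all four atoms true, but there are two *causal stable models*, with

$$
\begin{aligned}
I_1(\mathit{cellar})&=\mathit{rain}\cdot r_2\cdot \mathit{cellar}+\mathit{leak}\cdot r_1\cdot \mathit{cellar},\\
I_1'(\mathit{cellar})&=\mathit{rain}\cdot r_2\cdot \mathit{cellar},
\end{aligned}
$$

and the opposite situation for $\mathit{garden}$. Someone who asks about the cellar learns from $I_1'$ that the leak need not be blamed. We would like to compute such a model, in which the value of the atom of interest cannot be lowered.

The difficulty is that every causal graph is a separate criterion to be minimised. As we will see, successive improvement may take exponentially many steps, fixing an optimal solution bit by bit raises $\Sigma_3^P$-hard questions, and minimising the number of graphs involves exact counting.

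This paper shows that all three obstacles can be avoided, for reasons that apply well beyond causal graphs. The results, all for finite ground programs, are these.

- Some causal stable model for a given stable model can be computed with an NP oracle. With shared labels, the task is NP-hard under Turing reductions (Section 3).
- Lexicographic and Pareto optimisation over a $\Sigma_2^P$-definable set, with exponentially many criteria given by a circuit, are in $\mathrm{FP}^{\Sigma_2^P}$, and finding an inclusion-minimal member of a circuit-defined family of sets is complete for this class. The upper bound covers disjunctive programs with any circuit-defined preference preorder. The analogous statement for normal programs and an NP oracle would imply exponential circuit lower bounds (Section 4).
- Computing a causal stable model that is minimal for given atoms is $\mathrm{FP}^{\Sigma_2^P}$-complete if labels may be shared. For uniquely labelled programs it is still $\Sigma_2^P$-hard under Turing reductions (Section 5).

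Section 2 recalls the semantics. Section 6 discusses earlier work and Section 7 concludes. Proofs are collected in the appendix.

## 2 Preliminaries

We follow Cabalar and Fandinno (2016). A *rule* has the form

$$
l:\ H_1\vee\dots\vee H_k\vee \mathit{not}\,H_{k+1}\vee\dots\vee \mathit{not}\,H_{k'}\ \leftarrow\ B_1,\dots,B_j,\ \mathit{not}\,B_{j+1},\dots,\mathit{not}\,B_{j'}
$$

where $l$ is a label and the $H_i$ and $B_i$ are atoms. Each rule is marked as either *ordinary* or *causal-choice*. A *program* is a finite set of rules, and it is *positive* if all its rules are ordinary and free of negation. We write $At$ for its atoms and $Lb\supseteq At$ for its labels together with its atoms. An unlabelled fact $A$ abbreviates $A:A\leftarrow$. Rules may share a label; if none do, the program is *uniquely labelled*.

The *reduct* of a rule with respect to $M\subseteq At$ is undefined if a negated body atom is in $M$ or a negated head atom is outside $M$. Otherwise it is the ordinary rule obtained by deleting the negative literals. A set is *closed* under a positive rule if it meets the head whenever it contains the body. The program $P^M$ consists of the reducts of the ordinary rules and those reducts of causal-choice rules under which $M$ is closed. The set $M$ is a *stable model* if it is a minimal closed set of $P^M$.

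For causal values we use the representation by sets of graphs of Cabalar et al. (2014a).

**Definition 1 (Value).** A *causal graph* is a transitive relation $G\subseteq Lb\times Lb$ with a loop at each of its vertices. The graph $G\cdot G'$ is the transitive closure of $G\cup G'$ together with all edges from vertices of $G$ to vertices of $G'$. A *value* is a set of causal graphs closed under supergraphs. On values, $\le$ is inclusion, $+$ is union and $*$ is intersection, while $U\cdot V$ consists of the supergraphs of the graphs $G\cdot G'$ with $G\in U$ and $G'\in V$. A label $l$ stands for the set of graphs containing $(l,l)$. The empty value is $0$ and the full value is $1$. ∎

Thus a value lists the graphs that are sufficient for an atom, and a lower value declares fewer graphs sufficient.

An *interpretation* $I$ maps atoms to values. Interpretations are ordered pointwise, and $\mathit{Atoms}(I)=\{A: I(A)\ne0\}$. We say that $I$ *satisfies* the positive rule $l:H_1\vee\dots\vee H_k\leftarrow B_1,\dots,B_j$ if

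$$
\big(I(B_1)*\dots*I(B_j)\big)\cdot l\cdot H_i\ \le\ I(H_i)\qquad\text{for some } i. \tag{1}
$$

An empty body has value $1$. A rule with an empty head is satisfied when its body has value $0$. The program $P^I$ consists of the reducts, with respect to $\mathit{Atoms}(I)$, of the ordinary rules, and of those reducts of causal-choice rules that $I$ satisfies.

**Definition 2 (Causal stable model).** An interpretation $I$ is a *causal stable model* of $P$ if it is a model of $P^I$ and no model $J$ of $P^I$ has $J<I$ or $\mathit{Atoms}(J)\subsetneq \mathit{Atoms}(I)$. We say that it *explains* $\mathit{Atoms}(I)$. ∎

A search problem is in $\mathrm{FP}^{\mathcal C}$ if a deterministic polynomial-time machine with an oracle in $\mathcal C$ returns a solution or reports that there is none. A *metric reduction* computes a function in polynomial time from any solution of a single instance. Completeness always refers to metric reductions. We will use the following classical result.

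**Approximate counting (Stockmeyer 1985).** *Given a Boolean circuit with $a$ satisfying assignments, and $1/\eta$ in unary, a number between $a/(1+\eta)$ and $(1+\eta)a$ can be computed in $\mathrm{FP}^{\Sigma_2^P}$.* ∎

## 3 Computing causal stable models

A value may have exponentially many minimal graphs, so we first need a short description of a causal stable model. Call a rule *active* for $M$ if its reduct is defined and its positive body is contained in $M$.

**Definition 3 (Selection).** A *selection* $\sigma$ for $M$ chooses a positive head atom in $M$ for every active ordinary rule, and for some of the active causal-choice rules. We regard $M$ as part of $\sigma$. Let $D_\sigma$ be the set of reducts of the rules in its domain, and let $P_\sigma$ result from replacing their heads by the chosen atoms. The selection is *admissible* if no proper subset of $M$ is closed under $D_\sigma$. ∎

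Admissibility is in coNP and depends only on $M$ and the domain. A rule $l:H\leftarrow B_1,\dots,B_j$ *fits* a graph $G$ if $G$ contains $(l,H)$ and every $(B_i,l)$. Let $L_\sigma(G)$ be the set of atoms derivable with the rules of $P_\sigma$ that fit $G$. It is computable in polynomial time.

**Proposition 1.** *The program $P_\sigma$ has a least model $I_\sigma$, and $G\in I_\sigma(A)$ iff $A\in L_\sigma(G)$.* ∎

**Proposition 2.** *(i) Every causal stable model $I$ equals $I_\sigma$ for an admissible selection $\sigma$ for $\mathit{Atoms}(I)$.*

*(ii) Let $\sigma$ be an admissible selection for $M$, and suppose that no selection $\tau$ for $M$ with the same domain has $I_\tau<I_\sigma$. Then $I_\sigma$ is a causal stable model that explains $M$.* ∎

From now on, *computing* a causal stable model $I$ means returning an admissible $\sigma$ with $I_\sigma=I$. For instance, $I_1$ and $I_1'$ are described by choosing $\mathit{cellar}$ and $\mathit{garden}$, respectively, in $r_1$.

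**Theorem 1.** *Given a program and one of its stable models $M$, a causal stable model that explains $M$ can be computed in $\mathrm{FP}^{\mathrm{NP}}$. If labels may be shared, the problem is NP-hard under Turing reductions, even for positive programs with one disjunctive rule and one stable model.* ∎

The algorithm keeps a set of permitted heads for each rule. It looks for a graph on which two permitted selections differ, and retains the selections that derive some fixed minimal set of atoms there. In $P_1$, the graph $\mathit{leak}\cdot r_1\cdot \mathit{cellar}$ yields $\{\mathit{leak},\mathit{cellar}\}$ under one selection and $\{\mathit{leak}\}$ under the other, so it would remove $\mathit{cellar}$ from the permitted heads of $r_1$.

This method depends on minimising all atoms together. It gives no control over a particular atom: a different graph would have led to $I_1$.

## 4 Optimisation with exponentially many criteria

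We now set logic programs aside and consider the general problem.

**Definition 4 (Table).** A *table* consists of a Boolean circuit $C(s,x)$, with $s\in\{0,1\}^n$, $x\in\{0,1\}^m$ and $n,m\geq 1$, and a set of *feasible* indices
$$F=\{s:\exists y\,\forall z\ D(s,y,z)\}$$
given by a circuit $D$. The *row* $R_s$ is the string of the $2^m$ bits $C(s,x)$, in increasing order of the *column* $x$. We write $S_s=\{x:C(s,x)=1\}$. An index $s\in F$ is *minimal* if no $t\in F$ has $S_t\subsetneq S_s$. ∎

**Observation 1.** The usual ways of finding a minimal index are expensive even when all indices are feasible.

1. For $S_s=\{x:x\le s\}$, successive improvement can take $2^n-1$ steps.
2. Deciding whether a minimal index starts with $0$ is $\Sigma_3^P$-hard. Put $S_{0yz}=\{y,\star\}$ and $S_{1yz}=\{y\}\cup\{x:\psi(y,z,x)\}$, using disjoint columns for the $y$'s, the $x$'s and $\star$. Such an index exists iff $\exists y\forall z\exists x\,\psi$.
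3. Finding a set of least cardinality is PP-hard already for two sets. ∎

Our main result finds a minimal index by solving a more demanding problem.

**Theorem 2.** *Given a table, a feasible index whose row is lexicographically least among the feasible rows can be computed in $\mathrm{FP}^{\Sigma_2^P}$.* ∎

Let $R^*$ be the least feasible row. It is too long for binary search, so we learn it from counterexamples. The first ingredient is that the oracle can correct any guess about $R^*$. We identify a circuit $h$ on $m$ inputs with its truth table.

**Lemma 1.** *Given a table with $F\neq\emptyset$ and a circuit $h$, one can compute in $\mathrm{FP}^{\Sigma_2^P}$ either a column $x$ with $h(x)\ne R^*(x)$, or a feasible $s$ with $R_s=R^*$.* ∎

The second ingredient is a guess for which every correction is informative.

**Lemma 2.** *Given $C$ and a circuit that decides a nonempty set $Q\subseteq\{0,1\}^n$, one can compute in $\mathrm{FP}^{\Sigma_2^P}$ a circuit $h$ such that, for every column $x$,*
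$$|\{s\in Q: C(s,x)\ne h(x)\}|\le\tfrac34|Q|.$$ ∎

The algorithm starts with $Q=\{0,1\}^n$ and repeats three steps.

1. Compute $h$ from $Q$ by Lemma 2.
2. Apply Lemma 1 to $h$, and stop if it returns an index.
3. If it returns a column $x$, replace $Q$ by $\{s\in Q:C(s,x)\ne h(x)\}$.

It is essential that $Q$ keeps infeasible indices. Applying Stockmeyer's theorem to the feasible indices, or to those that improve on the current one, would raise the oracle by a level. Here feasibility and the comparison of rows occur only in Lemma 1, which does no counting. Lemma 2 counts only sets decided by plain circuits.

**Corollary 1.** *The following problems are in $\mathrm{FP}^{\Sigma_2^P}$.*

*(i) Given a table, find a minimal index. More generally, given also $t$ in unary, find minimal indices of $t$ different sets, or of all minimal sets if there are fewer.*

*(ii) Given $F$ as in Definition 4 and a circuit computing natural numbers $\mathit{cost}(s,x)$, find $s\in F$ whose vector $(\mathit{cost}(s,x))_{x}$ is Pareto-minimal.*

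*(iii) Given a disjunctive program and a circuit deciding a preorder $\preceq$ on all sets of its atoms, find a stable model with no stable model strictly below it.* ∎

Part (ii) includes finding a weakly undominated pure strategy, with respect to pure strategies, in a game whose payoffs are given by a circuit. The upper bound cannot be improved.

**Theorem 3.** *Finding a minimal index of a table is $\mathrm{FP}^{\Sigma_2^P}$-complete, even when all indices are feasible.* ∎

Results about disjunctive programs usually have a counterpart for normal programs one level lower. For Corollary 1(iii), that counterpart would have strong consequences. A normal program can generate all $n$-bit strings, so an $\mathrm{FP}^{\mathrm{NP}}$ algorithm would find the least element of any linear order given by a circuit. Korten and Pitassi (2024) reduce range avoidance to this task. An $\mathrm{FP}^{\mathrm{NP}}$ algorithm for range avoidance, in turn, gives a language in $\mathrm{E}^{\mathrm{NP}}$ that needs circuits of size $2^{\Omega(n)}$ (Korten 2021).

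## 5 Minimal justifications

We can now return to the question of the introduction.

**Definition 5 (Minimal justification).** Let $M$ be a stable model and $E$ a set of atoms. A causal stable model $I$ that explains $M$ is *$E$-minimal* if no causal stable model $J$ that explains $M$ has $J(A)\le I(A)$ for all $A\in E$, with at least one inequality strict. ∎

In $P_1$, only $I_1'$ is $\{\mathit{cellar}\}$-minimal. The next result shows that the values of a single atom can be ordered in as complicated a way as the sets of any table.

**Proposition 3.** *From a circuit $C(s,x)$ one can build in polynomial time a positive program, with shared labels and one stable model, and an atom $g$, such that:*

*(i) the selections for that stable model correspond to the indices $s$, and each gives a causal stable model $I_s$;*

*(ii) $I_s(g)\le I_t(g)$ iff $S_s\subseteq S_t$.* ∎

In particular, the values of $g$ in the explanations of one stable model can form a chain of exponential length. Theorem 2 nevertheless applies, by taking selections as indices and pairs of an atom and a graph as columns.

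**Theorem 4.** *Consider the problem of computing an $E$-minimal causal stable model, given a program, a stable model $M$ and a set of atoms $E$.*

*(i) It is in $\mathrm{FP}^{\Sigma_2^P}$, also in the presence of negation and causal-choice rules. The same holds if no $M$ is given and all causal stable models are compared.*

*(ii) If labels may be shared, it is $\mathrm{FP}^{\Sigma_2^P}$-complete.*

*(iii) For uniquely labelled programs, it is $\Sigma_2^P$-hard under Turing reductions.*

*Both lower bounds hold for positive programs with one stable model and $|E|=1$.* ∎

Up to Turing reductions, then, finding a minimal justification is exactly as hard as ordinary disjunctive solving, with or without shared labels.

## 6 Related work

The semantics studied here is due to Cabalar and Fandinno (2016), who establish that every stable model has an explanation and leave a complexity assessment and an implementation for future study. Cabalar, Fandinno and Fink (2014b) classify queries about sufficient and necessary causes for non-disjunctive programs. There the stable model determines its explanation, so our optimisation problem does not arise.

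Choosing one atom from each disjunctive head is a familiar device. It underlies the Horn lower bounds of Selman and Kautz (1996) and the semantics of Shen and Eiter (2019). Theorem 1 can be seen as a causal counterpart of the analysis of greatest Horn lower bounds by Cadoli and Scarcello (2000). Our lower bounds use Selman's (1979) self-reduction for selectors and the saturation technique of Eiter and Gottlob (1995). The construction for unique labels is in the spirit of the disjoint-paths reductions of Fortune, Hopcroft and Wyllie (1980).

Krentel (1992) relates optimisation with objective values of polynomial length to the function classes of the polynomial hierarchy. Buccafurri, Leone and Rullo (2000) give the corresponding analysis of weak constraints. Theorem 2 shows that, with a $\Sigma_2^P$ oracle, the objective value may be exponentially long, provided that a circuit computes each digit. General preference systems such as *asprin* (Brewka et al. 2015) proceed by successive improvement, whose length is bounded by the height of the order. Corollary 1(iii) needs no bound on the height.

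Theorem 2 builds on the halving algorithm of learning theory (see Littlestone 1988). Bshouty et al. (1996) implement it with majorities of sampled hypotheses. Similar sampling arguments are derandomised by approximate counting in Chakaravarthy and Roy (2011) and Hirsch and Volkovich (2026), and Lemma 2 is a self-contained version of that technique. The latter authors also find the minimum of a circuit-defined linear order with an approximate counting oracle.

In our setting, both feasibility and comparison need an oracle themselves, so relativising that minimum-finding method gives only $\mathrm{FP}^{\Sigma_3^P}$. With randomness, a $\Sigma_2^P$ oracle is easily seen to suffice for coNP feasibility: one repeatedly samples a better solution by the method of Jerrum, Valiant and Vazirani (1986). What Theorem 2 adds is an unconditional deterministic algorithm, which makes the exact classifications of Theorems 3 and 4 possible. It comes from Lemma 1 and from keeping feasibility out of the counting.

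## 7 Conclusions and open issues

We have shown that exponentially many circuit-defined criteria can be optimised with polynomially many calls to a $\Sigma_2^P$ oracle. This determines the complexity of computing minimal causal justifications, and it gives the same upper bound for arbitrary circuit-defined preference preorders over disjunctive programs.

The algorithm is not meant as a practical procedure, because its approximate counting is costly. Lemma 1 is correct for every guess $h$, however, so an implementation could choose its guesses heuristically and lose only the bound on the number of rounds. We have not treated brave or cautious query answering. Nor have we determined whether Theorem 1 and Theorem 4(iii) can be strengthened to completeness under metric reductions.

## Appendix: Proofs

### Proof of Proposition 1

Define $J(A)=\{G:A\in L_\sigma(G)\}$. This is a value, since a rule that fits a graph fits its supergraphs.

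We first show that $J$ is a model. Take a rule $l:H\leftarrow B_1,\dots,B_j$ of $P_\sigma$ and a graph $G$ in the left side of (1). Then $G\supseteq G_0\cdot l\cdot H$ for some $G_0$ that lies in every $J(B_i)$. Each $B_i$ is the head of a rule that fits $G_0$, so it is a vertex of $G_0$. Hence $G$ contains every $(B_i,l)$, and also $(l,H)$. The rule fits $G$ and its body lies in $L_\sigma(G)$, so $G\in J(H)$.

Now let $I$ be any model. For a vertex $v$ of $G$, let $G_v$ be the subgraph induced by $\{u:(u,v)\in G\}$. We show by induction on derivations that $A\in L_\sigma(G)$ implies $G_A\in I(A)$. Let the last rule be $l:A\leftarrow B_1,\dots,B_j$. By transitivity $G_{B_i}\subseteq G_l$, so $G_l$ belongs to the value of the body. Moreover $G_l\cdot l=G_l$, and $G_l\cdot A\subseteq G_A$ because $(l,A)\in G$. By (1), $G_A\in I(A)$. Therefore $G\in I(A)$, and $J\le I$. ∎

### Proof of Proposition 2

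Every nonzero value contains the complete graph, so products and applications of nonzero values are nonzero. Hence the true atoms of a model of a positive program form a closed set. Conversely, a closed set $N$ gives a model that assigns $1$ to the atoms of $N$ and $0$ to the others. By Proposition 1, $\mathit{Atoms}(I_\sigma)$ is the least closed set of $P_\sigma$.

(i) Put $M=\mathit{Atoms}(I)$. For each active rule whose reduct $I$ satisfies, choose a head atom that witnesses (1). The body is nonzero, so this atom exists and lies in $M$. This defines a selection $\sigma$ with $I_\sigma\le I$.

Every rule of $P^I$ outside $D_\sigma$ has a body atom outside $M$. It is therefore satisfied by every interpretation whose true atoms lie in $M$. It follows that $I_\sigma$ is a model of $P^I$, and so $I_\sigma=I$. It also follows that a proper subset of $M$ closed under $D_\sigma$ would give a model of $P^I$ with fewer true atoms. Thus $\sigma$ is admissible.

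(ii) Put $I=I_\sigma$. The set $\mathit{Atoms}(I)\subseteq M$ is closed under $D_\sigma$, so it equals $M$. Since $I$ satisfies $D_\sigma$, we have $D_\sigma\subseteq P^I$. The remaining rules of $P^I$ either have body value $0$ or come from causal-choice rules that $I$ satisfies. So $I$ is a model of $P^I$.

Let $J$ be a model of $P^I$ with $\mathit{Atoms}(J)\subseteq M$. Admissibility gives $\mathit{Atoms}(J)=M$. Choosing heads that witness (1) for $J$ gives a selection $\tau$ with the domain of $\sigma$ and with $I_\tau\le J$. Hence $J<I$ is impossible. ∎

### Proof of Theorem 1

*Upper bound.* Fix as domain all active rules with a positive head atom in $M$. Since $M$ is stable, this includes all active ordinary rules, and every selection with this domain is admissible.

A *box* is a set of selections obtained by prescribing a nonempty set of permitted heads for each rule. We maintain a box $\mathcal B$ that is downward closed: if $\sigma\in\mathcal B$ and $I_\tau\le I_\sigma$, then $\tau\in\mathcal B$. Initially $\mathcal B$ contains all selections.

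Use the NP oracle to look for a graph $G$ and $\sigma,\tau\in\mathcal B$ with $L_\sigma(G)\ne L_\tau(G)$. If there are none, all members of $\mathcal B$ describe the same interpretation. By downward closure and Proposition 2(ii), any of them may be returned.

Otherwise, find an inclusion-minimal set $N$ among the sets $L_\sigma(G)$ with $\sigma\in\mathcal B$. This takes at most $|M|+1$ NP searches. Put
$$\mathcal B'=\{\sigma\in\mathcal B:L_\sigma(G)\subseteq N\}=\{\sigma\in\mathcal B:L_\sigma(G)=N\}.$$
The first description shows that $\mathcal B'$ is downward closed. The second shows that it is a nonempty proper subset of $\mathcal B$. Together they show that $\sigma\in\mathcal B$ lies in $\mathcal B'$ iff $N$ is closed under the rules of $P_\sigma$ that fit $G$.

This last condition concerns each rule separately. So $\mathcal B'$ is a box, computable in polynomial time, and we continue with it. Every round deletes a permitted head, so the number of rounds is at most linear.

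*Lower bound.* Let $\varphi_0,\varphi_1$ be CNFs over $x_1,\dots,x_m$, each with at least one clause. Use facts $x_j^0,x_j^1$, where $x_j^b$ is read as "$x_j=b$". Add the following rules, all with one fresh label $z$:
$$d_j\leftarrow x_j^b,\qquad a_0\vee a_1\leftarrow d_1,\dots,d_m,\qquad a_b\leftarrow \overline c\quad\text{for each clause $c$ of }\varphi_b.$$
Here $\overline c$ lists the atoms for the negations of the literals of $c$. The only closed set is the set of all atoms. Let $\sigma_b$ choose $a_b$, and let $I$ be the least model of the program without its disjunctive rule. Clearly $I\le I_{\sigma_b}$. We claim that equality holds iff $\varphi_b$ is unsatisfiable.

Suppose that $\varphi_b$ is unsatisfiable and that the rule $a_b\leftarrow d_1,\dots,d_m$ is used in a derivation within $G$. Then $(z,a_b)\in G$, and for each $j$ some atom for $x_j$ has an edge to $z$. These atoms describe an assignment, which falsifies a clause $c$ of $\varphi_b$. The rule $a_b\leftarrow\overline c$ then also derives $a_b$ within $G$.

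If instead an assignment satisfies $\varphi_b$, take the graph generated by the derivation of $a_b$ from that assignment through the $d_j$. No rule $a_b\leftarrow\overline c$ fits it, so it lies in $I_{\sigma_b}(a_b)\setminus I(a_b)$.

Thus, if $\varphi_b$ is satisfiable and $\varphi_{1-b}$ is not, the only correct output is $\sigma_{1-b}$. To decide a formula $\varphi$, apply this to $\varphi\wedge(x_1=0)$ and $\varphi\wedge(x_1=1)$, keep the formula whose atom was not chosen, and continue with $x_2$. Satisfiability is preserved at every step, so it suffices to check the final assignment. ∎

### Proof of Lemma 1

Call $x$ a *departure* if
$$\exists s\in F\ \big[\,C(s,x)\ne h(x)\ \wedge\ \forall x'<x\ \ C(s,x')=h(x')\,\big].$$
This is a $\Sigma_2^P$ property of $x$. By binary search, the oracle can find the least or the greatest departure, also subject to a prescribed value of $h(x)$. If $R^*\ne h$, let $x^*$ be the first column where they differ. It is a departure. The oracle can tell which of three cases holds.

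*Case 1: some departure has $h(x)=1$.* Equivalently, some feasible row is below $h$. Then $R^*<h$, so $h(x^*)=1$. Let $x$ be the least departure with $h(x)=1$, witnessed by $s$. We have $x\le x^*$. If $x<x^*$, then $R_s$ and $R^*$ agree before $x$, while $R_s(x)=0$ and $R^*(x)=1$. This contradicts the choice of $R^*$. So $x=x^*$, and we return it.

*Case 2: no feasible row is below $h$, and some feasible row equals $h$.* Then $R^*=h$. The condition "$s\in F$ and $\forall x\ C(s,x)=h(x)$" is in $\Sigma_2^P$, so prefix search finds such an $s$.

*Case 3: all feasible rows are above $h$.* Then $h(x^*)=0$ and $R^*(x^*)=1$. Let $x$ be the greatest departure, witnessed by $s$. We have $x\ge x^*$. If $x>x^*$, then $R_s$ agrees with $h$ up to and including $x^*$, so $R_s<R^*$. Again this is impossible. So $x=x^*$, and we return it. ∎

### Proof of Lemma 2

Put $k=6(m+2)+1$. For $t=(t_1,\dots,t_k)\in Q^k$, let $h_t(x)$ be the majority of the bits $C(t_i,x)$. It has a circuit of polynomial size. Let $d_t(x)$ be the fraction of $s\in Q$ with $C(s,x)\ne h_t(x)$, and put
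$$\Phi(t)=\sum_x d_t(x)^k .$$

*The mean of $\Phi$.* Fix $x$ and draw $t$ uniformly. Let $p\le1/2$ be the fraction of $Q$ that takes the minority value in column $x$, with ties broken arbitrarily. If $h_t(x)$ is the majority value, then $d_t(x)=p$. Otherwise $d_t(x)=1-p$, and this happens with probability
$$\sum_{i>k/2}\binom ki p^i(1-p)^{k-i}\le\big(4p(1-p)\big)^{k/2}.$$
Since $4p(1-p)^3\le 27/64<4/9$, we get
$$\mathbb E\,[d_t(x)^k]\le2^{-k}+\big(4p(1-p)^3\big)^{k/2}\le2\,(2/3)^k .$$
So the mean of $\Phi$ is at most $2^{m+1}(2/3)^k$. If $\Phi(t)$ is at most twice the mean, then for every $x$
$$d_t(x)\le 2^{(m+2)/k}\cdot\tfrac23\le2^{1/6}\cdot\tfrac23<\tfrac34 .$$
It remains to find such a $t$.

*Finding $t$.* View $t$ as a string of $kn$ bits. For a prefix $w$, let $b(w)$ be the number of $t\in Q^k$ that extend $w$. Let $a(w)$ be the number of triples $(t,x,u)$ such that $t\in Q^k$ extends $w$, $u\in Q^k$, and $C(u_i,x)\ne h_t(x)$ for all $i$. Both numbers count satisfying assignments of polynomial-size circuits. When $b(w)>0$, the ratio $a(w)/b(w)$ is $|Q|^k$ times the mean of $\Phi$ over the extensions of $w$.

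Both $a$ and $b$ are additive over the two one-bit extensions of $w$, and $a$ vanishes when $b$ does. So some extension with $b>0$ has ratio at most $a(w)/b(w)$.

Approximate the four counts by Stockmeyer's theorem with $\eta=1/(8kn)$. Zero counts are recognised exactly. Among the extensions with $b>0$, choose one with the least estimated ratio. Its true ratio is at most $(1+\eta)^4a(w)/b(w)$. After $kn$ steps we reach some $t\in Q^k$, having lost a factor of at most $(1+\eta)^{4kn}\le e^{1/2}<2$. ∎

### Proof of Theorem 2

One query tests whether $F$ is empty. If it is not, fix $s^*\in F$ with $R_{s^*}=R^*$ and run the algorithm of Section 4. Every column returned by Lemma 1 satisfies $C(s^*,x)\ne h(x)$, so $s^*$ never leaves $Q$. By Lemma 2, each update shrinks $Q$ to at most $3/4$ of its size. There are therefore fewer than $3n$ updates.

An update adds to the description of $Q$ one condition $C(s,x)=b$, with $x$ and $b$ constant. So $Q$ always has a circuit of polynomial size, and each round takes polynomial time. The algorithm stops only with a correct index. ∎

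### Proof of Corollary 1

(i) If $S_t\subsetneq S_s$, then $R_t<R_s$. So Theorem 2 returns a minimal index. After finding $s_1,\dots,s_i$, add to feasibility the NP condition that $S_s$ contains none of $S_{s_1},\dots,S_{s_i}$. The remaining family is downward closed within the original one, and it contains every minimal set not yet found. Its minimal sets are therefore exactly those not yet found.

(ii) Let the row of $s$ list its costs in fixed width, most significant bit first. A dominating vector gives a lexicographically smaller row.

(iii) Stability is in coNP. Take the stable models as feasible indices and put $S_M=\{N\subseteq At:N\preceq M\}$. If $M'$ is strictly below $M$, then $S_{M'}\subseteq S_M$ by transitivity, and $M\in S_M\setminus S_{M'}$. Now apply (i). ∎

### Proof of Theorem 3

Membership is Corollary 1(i). For hardness, we first recall Krentel's argument that every function in $\mathrm{FP}^{\Sigma_2^P}$ reduces metrically to the following problem: given a circuit $D$, find the least $s$ with $\forall x\,D(s,x)$, knowing that one exists.

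Assume that the machine asks a fixed number of queries. Let $s$ list their answers, with $0$ for yes, followed by existential witnesses for the yes answers. The circuit $D$ follows the listed answers and checks these witnesses against $x$. A string with only no answers qualifies, and so does the true sequence with correct witnesses. In any qualifying string, the first wrong answer must be a no, which makes the string larger than the true one. So the least qualifying string $s^*$ lists the true answers.

Now take as indices all pairs $(u,s)\in\{0,1\}^m\times\{0,1\}^n$, and as columns all pairs $(x,t)$ with $0\le t<2^{n+1}$. Reading $s$ as a number, put
$$S_{u,s}=\{(u,t):t\le s\}\ \cup\ \{(x,t):\neg D(s,x)\}.$$
If $D(s,x)$ fails for some $x$, then $S_{x,s^*}\subsetneq S_{u,s}$. If $s$ qualifies but $s>s^*$, then $S_{u,s^*}\subsetneq S_{u,s}$. Hence every minimal index has second component $s^*$. ∎

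### Proof of Proposition 3

Use atoms $y_i^b$ for "$s_i=b$" and $x_j^b$ for "$x_j=b$". Rewrite $C$ as a circuit of binary AND and OR gates over these literals, without constants, with output gate $o$. Its *gate rules* are $v\leftarrow u,u'$ for an AND gate, and $v\leftarrow u$ and $v\leftarrow u'$ for an OR gate. From the literals of $(s,x)$ they derive $o$ iff $C(s,x)=1$.

The program has the facts $x_j^b$. Its other rules, all with one fresh label $z$, are the gate rules and
$$
\begin{array}{lll}
y_i^0\vee y_i^1\leftarrow\qquad & d_j\leftarrow x_j^b\qquad & w\leftarrow o,d_1,\dots,d_m\\
w\leftarrow x_j^0,x_j^1 & A\leftarrow w\ \ (A\in K)\qquad & g\leftarrow K
\end{array}
$$
where $K$ is the set of all atoms other than $g$ and the $x_j^b$. Every closed set contains $w$, and hence all atoms. So there is one stable model. Its selections are all admissible and correspond to the indices $s$.

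(i) The graph $z\cdot y_i^b$ lies in $I_s(y_i^b)$ iff $s_i=b$. The interpretations $I_s$ are thus pairwise incomparable, and Proposition 2(ii) applies to each.

(ii) Let $X(G)=\{x_j^b:(x_j^b,z)\in G\}$. We claim that $G\in I_s(g)$ iff both of the following hold:

- (a) $G$ contains $(z,g)$, and contains $(A,z)$ and $(z,A)$ for every $A\in K$;
- (b) $X(G)$ contains a complementary pair or is the set of literals of some $x\in S_s$.

Condition (a) is necessary, because the rule for $g$ must fit and each $A\in K$ must be derived by a rule labelled $z$. Assume (a). A rule labelled $z$ then fits $G$ iff its body atoms of the form $x_j^b$ lie in $X(G)$, and the facts in $X(G)$ fit as well. So $g$ is derivable iff $w$ is. No rule $A\leftarrow w$ can be used before $w$ is derived, so $w$ is derivable iff (b) holds. This proves the claim.

Only the second alternative in (b) depends on $s$. For each $x$ there is a graph satisfying (a) whose $X(G)$ is the set of literals of $x$: add edges from these literals to $z$ and take the reflexive and transitive closure. Statement (ii) follows. ∎

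### Proof of Theorem 4

(i) Build a table whose indices encode selections. The feasible ones are the admissible selections for $M$, or all admissible selections if no $M$ is given. This is a coNP condition. Columns encode pairs $(A,G)$, with the pairs having $A\in E$ placed first. The entry is $1$ iff $A\in L_\sigma(G)$, and ill-formed codes have entry $0$. The table can be built in polynomial time.

Let $\sigma$ be returned by Theorem 2. A selection $\tau$ for the same set, with the same domain and with $I_\tau<I_\sigma$, would be feasible and would have a smaller row. So $I_\sigma$ is a causal stable model, by Proposition 2(ii).

By Proposition 2(i), every competing causal stable model is $I_\tau$ for some feasible $\tau$. If it improved on $I_\sigma$ over $E$, its row would be smaller already in the initial block of columns. So $I_\sigma$ is $E$-minimal.

(ii) Combine Theorem 3 and Proposition 3, with $E=\{g\}$.

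(iii) Given $C(s,x)$, take its gate rules together with
$$
\begin{array}{lll}
y_i^0\vee y_i^1\leftarrow\qquad & d_0\leftarrow o\qquad & y_i^b\leftarrow d_m\\
x_j^b\leftarrow & x_j^b\leftarrow d_{j-1}\qquad & d_j\leftarrow x_j^b\qquad(1\le j\le m)
\end{array}
$$
and give every rule, including the facts, its own fresh label. The only closed set contains all atoms. Selections again correspond to indices $s$, and we write $I_s$ for their interpretations.

Let $P_0$ consist of the rules in the second line, and let $U$ be the value of $d_m$ in its least model. Then $U\le I_s(d_m)$ for all $s$. We claim that equality holds iff $S_s=\emptyset$.

Suppose that $G\in I_s(d_m)\setminus U$. Derive the atoms within $G$ one at a time, recording the rule that first produces each. Trace these rules back from $d_m$. Reaching a fact $x_j^b\leftarrow$ before reaching $d_0$ would show $G\in U$. So the trace gives atoms
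$$d_0,\ x_1^{b_1},\ d_1,\ \dots,\ x_m^{b_m},\ d_m$$
derived in this order. Every literal derived before $d_0$ is therefore some $x_j^{1-b_j}$ or some $y_i^{s_i}$. These literals derive $o$, so $(1-b_1,\dots,1-b_m)\in S_s$.

Conversely, let $x\in S_s$. Consider the following rules:

- the facts for the literals of $x$, and the selected rules for the $y_i$;
- the gate rules and $d_0\leftarrow o$;
- the rules $x_j^b\leftarrow d_{j-1}$ and $d_j\leftarrow x_j^b$ for $b=1-x_j$.

Let $G$ be the least causal graph that they all fit. They derive $d_m$, so $G\in I_s(d_m)$. No other rule has its label in $G$. The listed rules that belong to $P_0$ derive only the literals of $x$, so $G\notin U$. This proves the claim.

Suppose now that some $S_s$ is empty. Among the interpretations $I_t\le I_s$ choose a minimal one. It is a causal stable model by Proposition 2(ii), and it gives $d_m$ the value $U$. Consequently every $\{d_m\}$-minimal causal stable model gives $d_m$ the value $U$, and its selection is an index with an empty set.

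One call therefore finds a witness for $\exists s\,\forall x\,\neg C(s,x)$ whenever there is one. A second call, with a dummy universal variable, finds an $x$ with $C(s,x)=1$ for the returned $s$ whenever there is one. Evaluating $C$ on the two answers decides the sentence, which is a $\Sigma_2^P$-complete problem. ∎
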